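# Polylogarithmic Wide Range Regret in Self-Play with Public Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study wide range regret when $n$ learners with $N$ actions each play a fixed game for $T$ steps and observe their expected loss vectors. Let $\mathcal S$ be a set of time selection functions paired with modification rules. Khot and Ponnuswami [KP08] obtain regret $O(\sqrt{T\log|\mathcal S|})$ against arbitrary opponents. We give uncoupled dynamics that use a public random string and never see $\mathcal S$. For every $\mathcal S$ fixed in advance, their regret is $N^2\sqrt n\,\mathrm{polylog}(NT)\log(2|\mathcal S|)$ with high probability. We also prove two limits, assuming that PPAD has no randomized polynomial time algorithm. Efficient deterministic players who see only their own current time selection values cannot improve the exponent of $\sqrt T$. Even an efficient central coordinator cannot improve the exponent of $n$ in $\sqrt n\log|\mathcal S|$, a bound that we show a coordinator can attain.

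## 1 Introduction

Suppose that $n$ commuters choose among $N$ routes every morning. Each picks a distribution over the routes, and in the evening learns the expected delay she would have met on each one. After $T$ days she asks whether some rule, such as "take the bridge whenever I took the tunnel", would have saved time. She may ask this about the whole period, but also about Mondays only, or about the days when she had an early meeting. A weighting of the days is called a *time selection function*. The largest saving over a given set of weightings and rules is the *wide range regret*. The notion is due to Lehrer [Leh03], and Blum and Mansour [BM07] gave quantitative bounds for it. Khot and Ponnuswami removed the polynomial dependence on $N$ from those bounds.

**Lemma 1 ([KP08])** *Let $\mathcal S$ be a set of pairs of time selection functions and modification rules. A learner who sees the time selection values at the start of each step can guarantee wide range regret $O(\sqrt{T\log|\mathcal S|})$ against any losses in $[0,1]$, in time polynomial in $T$, $N$ and $|\mathcal S|$.*

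The factor $\sqrt T$ is necessary against an adversary. The commuters, however, face one another, and without time selection this is known to help a great deal. After work on zero-sum games by Daskalakis, Deckelbaum and Kim [DDK11], Syrgkanis et al. [SALS15] obtained external regret growing as $T^{1/4}$ in all games. Daskalakis, Fishelson and Golowich [DFG21] made it polylogarithmic, and Anagnostides et al. [ADF$^+$22] did the same for internal and swap regret. Recent work removes the dependence on $T$ altogether [LFO26, ALM26], with external regret $O(\sqrt n\log N)$ in Soleymani and Piliouras [SP26]. See [PM26] for the current results on swap regret and larger classes of rules.

These bounds rely on cancellation. The saving from a rule is positive on some days and negative on others, and only the total is small. A time selection function can keep the positive days and drop the rest. The difficulty disappears if play converges quickly to a Nash equilibrium, as it can in monotone games [CZ23], but in general games such an equilibrium is PPAD-hard to approximate. Sampling each day from a correlated equilibrium does not solve the problem either, since a tight incentive constraint can produce fluctuations of order $\sqrt T$. We know of no earlier improvement on $\sqrt T$ by efficient dynamics for general games and general time selection functions.

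We show that polylogarithmic wide range regret is possible if the players share a random string and the time selection functions do not depend on it. The players need no communication and no knowledge of the time selection functions. We also show that efficient deterministic players cannot achieve this unless PPAD is easy.

Section 2 gives the model and the four theorems, and Section 3 collects the tools that we borrow. Sections 4 and 5 prove the main theorem. Section 6 gives a sharper bound for coordinated play, and Section 7 proves the lower bounds.

## 2 Our Model and Results

There are $n\ge2$ players, each with action set $[N]$, where $N\ge2$. Player $i$ has a loss function $\ell_i:[N]^n\to[0,1]$. A *profile* $p=(p_1,\dots,p_n)$ consists of a probability vector for each player. Let $l_{i,a}(p)$ be the expected loss of action $a$ for player $i$ when the others draw their actions independently from $p$. For a modification rule $f:[N]\to[N]$, put
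$$r_{i,f}(p)=\sum_{a}p_{i,a}\big(l_{i,a}(p)-l_{i,f(a)}(p)\big).$$

Let $\mathcal S$ be a finite set of triples $(i,I,f)$, where $i$ is a player, $I:[T]\to[0,1]$ is a time selection function and $f$ is a rule. The wide range regret of the profiles $p^1,\dots,p^T$ is
$$R_{\mathcal S}=\max_{(i,I,f)\in\mathcal S}\ \sum_{t=1}^T I(t)\,r_{i,f}(p^t).$$
We write $\mathcal F_{ext}$ for the set of constant rules. We write $\mathcal F_{int}$ for the set of rules $f_{a,b}$, $a\ne b$, which send $a$ to $b$ and fix the other actions.

Dynamics are *uncoupled with public coins* if player $i$ chooses $p_i^t$ using only $n$, $N$, $T$, her own earlier loss vectors $l_i(p^1),\dots,l_i(p^{t-1})$, and a random string common to all players. The string is independent of the game and of $\mathcal S$. Our main result is the following.

**Theorem 2** *There are uncoupled dynamics with public coins such that, if all players follow them, then for every game, every $\mathcal S$ fixed in advance and every $\delta\in(0,1)$:*

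- *With probability at least $1-\delta$,*
$$R_{\mathcal S}=O\Big(N^2\sqrt n\,\log^{14}(NT)\,\log\frac{2|\mathcal S|}{\delta}\Big).$$
- *The dynamics do not depend on $\mathcal S$ or $\delta$. Each player uses $\mathrm{poly}(N,\log T)$ arithmetic operations per step.*

*If all rules in $\mathcal S$ are constant, a variant of the dynamics achieves the bound without the factor $N^2$.*

A player who does know her own triples can switch to the algorithm of Lemma 1 if her regret ever exceeds this bound. Against arbitrary opponents she then loses only a further $O(\sqrt{T\log|\mathcal S|})$.

The next theorem shows that the randomness cannot simply be removed. Call the players *privately informed* if each knows the game and the entire past, but at step $t$ sees the value $I(t)$ only for her own triples. No player sees future values.

**Theorem 3** *Fix $c,\gamma>0$. Suppose that deterministic, privately informed players, running in time polynomial in $T$ and the size of the game, guarantee $R_{\mathcal S}\le n^cT^{1/2-\gamma}$ in all two-action polymatrix games. Then PPAD can be solved in randomized polynomial time. This holds even if the guarantee is required only for sets with two triples per player, constant rules and $\{0,1\}$-valued time selection functions.*

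To determine the dependence on $n$, we consider a *coordinator*, who chooses the whole profile and can evaluate loss vectors at profiles of her choice.

**Theorem 4** *A coordinator can guarantee each of the following, even if $I(t)$ may depend on $p^1,\dots,p^{t-1}$.*

- *Without seeing $\mathcal S$, $R_{\mathcal S}\le\sqrt n\,(2+\ln(|\mathcal S|/\delta))$ with probability at least $1-\delta$, in time polynomial in $n,N,T$.*
- *Knowing the rules and seeing all values $I(t)$ before step $t$, $R_{\mathcal S}\le\sqrt n\,(2+\ln|\mathcal S|)$ deterministically, in time polynomial in $n,N,T,|\mathcal S|$.*

**Theorem 5** *Fix $\gamma>0$ and an integer $c\ge0$. It is PPAD-hard to find $p^1,\dots,p^T$ with $R_{\mathcal S}\le n^{1/2-\gamma}\log|\mathcal S|$. This holds for succinct two-action games whose loss vectors are computable in polynomial time, with $T\le n^{c+1}$. The set $\mathcal S$ has a short description known in advance, uses constant rules and $\{0,1\}$-valued functions, and satisfies $\log|\mathcal S|=\Theta(n^c\log n)$.*

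For two-action games and polynomial horizons, the bound of Theorem 2 therefore cannot be improved by a factor $n^{\gamma}$ by any efficient method, unless PPAD is easy. We have not optimized the power of the logarithm. We leave open whether uncoupled dynamics can avoid the factor $N^2$, or can handle time selection functions that react to past play.

## 3 Previous Results

The reduction of [KP08], following Stoltz and Lugosi [SL05], keeps a weight $w_f>0$ for each rule in a set $\mathcal F$. The learner plays a stationary distribution of the Markov chain that applies rule $f$ with probability proportional to $w_f$. Whatever the others do, this gives
$$\sum_{f\in\mathcal F}w_f\,r_{i,f}(p)=0.\tag{1}$$
We need the form of the stationary distribution. For $\mathcal F_{ext}$ it is proportional to the weights. For $\mathcal F_{int}$ it is given by the Markov chain tree theorem, which [CP20, ADF$^+$22] also use to study self-play.

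**Lemma 6 (see [AT89])** *Let $\Lambda=1$ if $\mathcal F=\mathcal F_{ext}$ and $\Lambda=N$ if $\mathcal F=\mathcal F_{int}$. The stationary probability of action $a$ is $\tau_a(w)/\sum_b\tau_b(w)$, where each $\tau_a$ is a nonzero polynomial of degree at most $\Lambda$ with nonnegative coefficients.*

Our weight update combines three known devices: the linear update of Cesa-Bianchi, Mansour and Stoltz [CBMS07], a floor on the weights in the spirit of Herbster and Warmuth [HW98], and the Markov chain priors on sleeping patterns of Koolen, Adamskiy and Warmuth [KAW12]. Bounding high order differences of a self-play trajectory, and then passing down to first differences, is the method of [DFG21]. Ha [Ha26] and Dagan et al. [DEEK26] sharpened it for Optimistic Hedge and reached the factor $\sqrt n$. Claims 14 and 15 below are a version of this method. The contraction in Section 6 follows the clairvoyant updates of Piliouras, Sim and Skoulakis [PSS22].

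Computational lower bounds for regret in games without time selection appear in [FGK23, AKSZ23]. Ours start from the following theorem.

**Lemma 7 (Rubinstein [Rub18])** *There is a constant $\epsilon\in(0,1)$ for which it is PPAD-hard to find a $2\epsilon$-approximate Nash equilibrium of a degree $3$ polymatrix game with two actions per player and losses in $[0,1]$.*

We combine it with two standard tools: replacing a player by a population (see [AS13]) and the discrepancy of Hadamard matrices (see [Spe85]).

## 4 A Reduction from Time Selection to Damping

In this section and the next, $k=\lceil\log_2(4NT)\rceil$. For a sequence $z$ and a set $Q$ of indices, write $z(Q)=\sum_{s\in Q}z_s$ and $z^2(Q)=\sum_{s\in Q}z_s^2$.

**Definition 8** Let $\Gamma\ge1$. A sequence $z_1,\dots,z_{2T}\in[-1,1]$ is *$\Gamma$-damped* if there are numbers $e_s\ge z_s^2$ with the following properties.

- **(D1)** $z(Q)+e(Q)\le\Gamma$ for every interval $Q$.
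- **(D2)** If $v$ is an interval whose length is a power of two and $e(v)\le1$, then $|z(Q)|\le\Gamma\sqrt{e(v)}$ for every interval $Q\subseteq v$.

Informally, a damped sequence pays for each oscillation, on any time scale, with a downward drift proportional to its square.

We now define a random *schedule*, which assigns an index $s(t)$ to each step $t$. It runs in epochs $D=0,1,2,\dots$. The *blocks* of epoch $D$ are the interval $[2^D,2^{D+1})$ and all intervals obtained from it by repeated halving. The epoch consists of running its largest block, as follows.

- To run a block $\{s\}$, spend one *fresh* step with $s(t)=s$.
- To run a block $v$ of length $L\ge2$, draw an *offset* $X_v$ uniformly from $\{0,\dots,L-1\}$. Spend $X_v$ *replay* steps, run the left half, run the right half, and spend $L-X_v$ more replay steps.

In a replay step, $s(t)$ is uniform in $[1,2^D)$. All draws are independent. The fresh steps visit $1,2,3,\dots$ in order, and a block of length $2^j$ always takes exactly $(j+1)2^j$ steps.

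**Lemma 9** *Fix a $\Gamma$-damped sequence $z$ and a function $I:[T]\to[0,1]$. With probability at least $1-\delta$,*
$$\sum_{t=1}^TI(t)\,z_{s(t)}=O\big(k^7\Gamma^2\ln(k/\delta)\big).$$

**Idea:** The function $I$ does not know the offset of a block, so it can align with the oscillation inside the block only by luck. Revealing the offsets from the top down gives a martingale. We pay for the variance of each increment with the drift in the same block. The drift is collected only where $I$ is positive, so the variance has to be bounded in proportion to the local density of $I$.

**Proof:** Extend $I$ by zero after $T$, and complete the last epoch. Every epoch that starts by step $T$ has $2^D\le T$, so its indices are below $2T$. Fix such an epoch and put $h=D+1\le k$. Let $\delta'=\delta/k^2$.

We first treat the replay steps, which exist only if $D\ge1$. Condition on the offsets. By (D1) and the inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$, a replay step satisfies
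$$\mathbb E\exp\big(I(t)z_{s(t)}\big)\le1+I(t)\,\mathbb E\big[z_{s(t)}+z_{s(t)}^2\big]\le1+\frac{\Gamma}{2^D-1}.$$
There are $D2^D$ such steps, and they are independent. By Markov's inequality, they contribute at most $2h\Gamma+\ln(1/\delta')$, except with probability $\delta'$.

For the fresh steps, we begin by spreading the drift evenly over each block.

**Claim 10** *There are numbers $y_s$ for the indices of the epoch and $b_v\in[0,1]$ for its blocks, not depending on the schedule, such that*
$$z_s\le y_s-\frac1h\sum_{v\ni s}\frac{b_v}{|v|}\qquad\text{and}\qquad o_v\le(\Gamma+2)\min\{1,\sqrt{hb_v}\},$$
*where $o_v$ is the maximum of $|y(Q)|$ over intervals $Q\subseteq v$.*

**Proof:** With all sums running over blocks, define
$$c_v=\min\{1,e(v)\},\qquad d_s=\frac1h\sum_{w\ni s}\frac{c_w}{|w|},\qquad b_v=\frac{|v|}h\sum_{w\supseteq v}\frac{c_w}{|w|}.$$
Blocks have $h$ different lengths. Hence $c_v/h\le b_v\le1$ and $d(v)\le b_v+e(v)$. Also $d_s\ge b_v/|v|$ for each of the $h$ blocks $v\ni s$. An interval $Q$ partly overlaps at most two blocks of each length, so $d(Q)\le e(Q)+2$.

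Put $z'=z+d$. By (D1), $z'(Q)\le\Gamma+2$ for every interval $Q$ of the epoch. Let $\Phi_s=\max\{0,\Phi_{s-1}+z'_s\}$, starting from zero just before the epoch, and let $y_s=\Phi_s-\Phi_{s-1}$. Then $y_s\ge z'_s$, which proves the first inequality.

The number $\Phi_s$ is the largest sum of $z'$ over a possibly empty interval of the epoch ending at $s$. Thus $0\le\Phi_s\le\Gamma+2$, and $o_v\le\Gamma+2$. If $e(v)>1$, then $hb_v\ge1$ and we are done. Otherwise, note that $y(Q)$ lies between $z'(Q)$ and the largest sum of $z'$ over a possibly empty suffix of $Q$. So (D2) gives
$$o_v\le\Gamma\sqrt{c_v}+d(v)\le\Gamma\sqrt{c_v}+c_v+b_v\le(\Gamma+2)\sqrt{hb_v}.\qquad\blacksquare$$

Let $t_s$ be the fresh step with index $s$. It equals a constant plus the offsets of the blocks containing $s$. Put $J_s=I(t_s)$, and let $\bar J_v$ be the average of $J_s$ over $v$. Let $\mathbb E_v$ denote expectation given the offsets of the blocks strictly containing $v$, and define
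$$\mu_v=\mathbb E_v\sum_{s\in v}y_sJ_s.$$

**Claim 11** $\mu_v^2\le32h^3\,o_v^2\;\mathbb E_v\bar J_v$.

**Proof:** This is immediate if $|v|=1$, so let $|v|=L\ge2$. By Jensen's inequality, it suffices to prove the bound with every offset except $X_v$ fixed. Then $t_s=u_s+X_v$, where the $u_s$, $s\in v$, are increasing and lie among $hL$ consecutive integers. Define
$$g(u)=\frac1L\sum_{j=0}^{L-1}I(u+j),\qquad G=\max_{s\in v}g(u_s).$$
The expectation of $J_s$ is $g(u_s)$.

For each $t$, the set $Q_t=\{s\in v:t-L<u_s\le t\}$ is an interval. It is empty unless $t$ lies in $U=\bigcup_{s\in v}[u_s,u_s+L)$. Split the range of the $u_s$ into $h$ pieces of length $L$. The windows $[u_s,u_s+L)$ of the first and last point in each piece cover $U$. Therefore
$$\Big|\sum_{s\in v}y_sg(u_s)\Big|=\frac1L\Big|\sum_{t\in U}I(t)\,y(Q_t)\Big|\le2hG\,o_v.\tag{2}$$

Next, let $s^*$ attain $G$. Let $w\subseteq v$ be the largest block containing $s^*$ with $|w|\le\max\{1,GL/(2h)\}$, so that $|w|\ge GL/(4h)$. Running $w$ takes at most $h|w|$ steps, so $|u_s-u_{s^*}|\le GL/2$ for all $s\in w$. Since $g$ is $(1/L)$-Lipschitz, $g(u_s)\ge G/2$ on $w$. Hence
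$$\frac1L\sum_{s\in v}g(u_s)\ge\frac{G^2}{8h}.$$
Combining this with the square of (2) proves the claim. ∎

For a block $v$ with halves $v'$ and $v''$, let
$$\xi_v=\mu_{v'}+\mu_{v''}-\mu_v,\qquad Y_v=\xi_v-\frac{b_v\bar J_v}h,\qquad m_v=\frac{b_v\,\mathbb E_v\bar J_v}h.$$
Let $v_0$ be the largest block. By telescoping and Claim 10,
$$\sum_{s\in v_0}J_sz_s\le\mu_{v_0}+\sum_{|v|\ge2}Y_v.\tag{3}$$

We have $\mathbb E_v\xi_v=0$, so $\mathbb E_vY_v=-m_v$. Claims 10 and 11 give
$$\mathbb E_v\xi_v^2\le2\,\mathbb E_v\big[\mu_{v'}^2+\mu_{v''}^2\big]\le128h^3o_v^2\,\mathbb E_v\bar J_v\le128h^5(\Gamma+2)^2m_v.$$
They also give $|\mu_w|\le\sqrt{32h^3}\,(\Gamma+2)$ for every block $w$. With $H=300h^5(\Gamma+2)^2$, it follows that $\mathbb E_vY_v^2\le Hm_v$, $|Y_v|\le H$ and $\mu_{v_0}\le H$. Thus
$$\mathbb E_v\exp(Y_v/H)\le1-\frac{m_v}H+\frac{Hm_v}{H^2}=1.$$

Given the offsets of all longer blocks, the variables $Y_v$ for blocks of one length are independent. So their sum is at most $H\ln(1/\delta')$, except with probability $\delta'$. Apply this to each length in (3), add the replay steps, and sum over the at most $k$ epochs. There are at most $k^2$ exceptional events in all, and the lemma follows. ∎

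## 5 Uncoupled Dynamics with Damped Regret

We now construct deterministic uncoupled dynamics whose regret sequences are damped. Fix $\mathcal F\in\{\mathcal F_{int},\mathcal F_{ext}\}$, with $\Lambda$ as in Lemma 6. Let $C$ be a sufficiently large absolute constant, and let $L_0$ be the power of two in $[Ck^2,2Ck^2)$. Put
$$\mathcal L=\{L_0,2L_0,\dots,2^{k-1}L_0\},\qquad\rho=\frac1{4\Lambda\lceil\sqrt n\rceil},\qquad\eta=\frac{\rho}{L_0}.$$

For every $f\in\mathcal F$ and every scale $L\in\mathcal L$, player $i$ keeps two weights $A=A_{f,L}$ and $B=B_{f,L}$, initially $1$. At index $s$ she plays the stationary distribution $x_i^s$ for the weights $w_f=\sum_LA_{f,L}$. She then computes $z=\eta\,r_{i,f}(x^s)$ from her loss vector and updates
$$A'=A+zA+\frac{B-A}L+\eta,\qquad B'=B+\frac{A-B}L+\eta.\tag{4}$$

**Lemma 12** *If all players use (4), then for every player $i$ and every $f\in\mathcal F$, the sequence $z_s=\eta\,r_{i,f}(x^s)$, $s\le2T$, is $O(k^2)$-damped.*

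**Idea:** This is the reduction of [KP08] applied to imaginary time selection functions, which wake up and fall asleep at rate $1/L$. The weight $A$ belongs to those that are awake and $B$ to those that are asleep. An oscillation on scale $L$ would make some of them rich. The total weight grows only linearly, so a downward drift must offset the oscillation. The remaining obstacle is the usual error term $z^2$. In self-play the trajectory is smooth, and the drift from the smallest scale absorbs this term.

**Proof:** We start with bounds on the weights.

**Claim 13** *Always $A,B\ge1$ and $\max\{A/B,B/A\}\le1+\eta L$. For $s\le2T+1$, also $\ln(AB)=O(k)$.*

**Proof:** We use induction and $|z|\le\eta$. We have $A'\ge(1-\eta-1/L)+1/L+\eta=1$, and likewise $B'\ge1$.

Let $\kappa=1+\eta L$. The expression $A'-\kappa B'$ is increasing in $A$. Substituting $A=\kappa B$ bounds it by $B(\kappa z-(\kappa+1)\eta)\le0$. In the same way, $B'-\kappa A'\le A(-\kappa z-(\kappa+1)\eta)\le0$.

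Finally, by (1), the total weight of a player increases by exactly $2\eta k|\mathcal F|$ in each update. It starts at $2k|\mathcal F|$, and $|\mathcal F|\le N^2$. ∎

Fix $i$ and $f$. For a scale $L$, define sequences indexed by $s$ through
$$\alpha=\frac{B-A}{LA}+\frac\eta A,\qquad\beta=\frac{A-B}{LB}+\frac\eta B,\qquad e^L=\alpha+\beta,\qquad\theta=\ln\frac AB.$$
Then $A'=A(1+z+\alpha)$ and $B'=B(1+\beta)$. Claim 13 gives $|\alpha|,|\beta|\le2\eta$. Since $A/B+B/A-2\ge\theta^2$,
$$\theta^2/L\le e^L\le4\eta\le1/L_0.\tag{5}$$
Moreover $(\alpha+1/L)(\beta+1/L)\ge1/L^2$, which says that $\alpha\beta\ge-e^L/L$. Consequently
$$\alpha^2+\beta^2\le3e^L/L_0,\qquad|\alpha-\beta|\le e^L+2\sqrt{e^L/L}.$$

Let $\Delta$ denote the forward difference in $s$. Using $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, we obtain
$$\Delta\ln(AB)\ge z-2z^2+e^L/2,\tag{6}$$
$$|z-\Delta\theta|\le2\sqrt{e^L/L}+2e^L+2z^2.\tag{7}$$

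The next claim is the only place where we use the behaviour of the other players. Let $\omega=40(k+1)/L_0\le1$.

**Claim 14** *At scale $L_0$, we have $|\Delta^j\theta_s|\le\omega^j$ for all $s$ and all $0\le j\le k$.*

**Proof:** Let $\zeta$ be the vector of logarithms of all weights of all players. The joint update has the form $\zeta\mapsto\zeta+V(\zeta)$, where the coordinates of $V$ are of the form $\ln(1+z+\alpha)$ or $\ln(1+\beta)$. Let $\mathcal K$ be the set of real vectors $\zeta$ that satisfy the first sentence of Claim 13. Let $U_\sigma$ be the set of complex vectors at $\ell_\infty$-distance less than $\sigma$ from $\mathcal K$.

On $U_\rho$, every weight has argument in $(-\rho,\rho)$. So the polynomials of Lemma 6 and their sums are nonzero, with arguments in $(-\Lambda\rho,\Lambda\rho)$. Each probability $x_{j,a}$ is therefore holomorphic, with argument at most $1/(2\sqrt n)$ in absolute value. Since $\sum_ax_{j,a}=1$,
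$$\prod_{j=1}^n\sum_a|x_{j,a}|\le\Big(\cos\frac1{2\sqrt n}\Big)^{-n}\le\Big(1-\frac1{8n}\Big)^{-n}\le2.$$
Every regret $r_{i,f}(x)$ is a combination of the products $\prod_jx_{j,a_j}$ with coefficients in $[-1,1]$. Hence $|z|\le2\eta$ on $U_\rho$. On the same set, $|B/A-1|$ and $|A/B-1|$ are at most $\eta L+4\rho(1+\eta L)$, and $|A|,|B|\ge1/2$. Thus $|\alpha|,|\beta|\le8\eta$. It follows that $V$ is holomorphic on $U_\rho$, with $\|V\|_\infty\le20\eta$.

Suppose that $g$ is holomorphic with $|g|\le M$ on $U_\sigma$, where $\sigma\le\rho$, and let $\zeta\in U_{\sigma-\rho/(k+1)}$. The function $u\mapsto g(\zeta+uV(\zeta))-g(\zeta)$ is holomorphic on the disc of radius $\rho/(20\eta(k+1))=2/\omega$. It is bounded by $2M$ there and vanishes at $0$. The Schwarz lemma gives
$$|g(\zeta+V(\zeta))-g(\zeta)|\le\omega M.$$
The difference on the left is again holomorphic in $\zeta$, so we can repeat the argument $k$ times. Start from $g=\ln A-\ln B$ at scale $L_0$, which is bounded on $U_\rho$ by $\eta L_0+2\rho\le1$. Evaluating along the trajectory, which stays in $\mathcal K$, proves the claim. ∎

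**Claim 15** *For every interval $Q\subseteq[1,2T]$, we have $z^2(Q)\le e^{L_0}(Q)/12+160$.*

**Proof:** Work at scale $L_0$ and put $S_j=\sum_{s\in Q}(\Delta^j\theta_s)^2$. For $1\le j<k$, take $u=\Delta^{j-1}\theta$ and sum the identity
$$(\Delta u_s)^2=\Delta(u\,\Delta u)_s-u_{s+1}\Delta^2u_s$$
over $Q$. By Claim 14, the telescoping term contributes at most $2\omega^{2j-1}$, and $\sum_{s\in Q}u_{s+1}^2\le S_{j-1}+\omega^{2j-2}$. The inequality of arithmetic and geometric means then gives
$$S_j\le2\omega^2S_{j-1}+\frac{S_{j+1}}{8\omega^2}+4\omega^{2j-1}.$$
It follows that $\sigma_j=S_j/(2\omega)^{2j}+4^{1-j}/\omega$ is a convex sequence on $0\le j\le k$. Since $S_k/(2\omega)^{2k}\le2T/4^k\le1$,
$$\sigma_1\le\max\{\sigma_0,\sigma_k\}\le S_0+1+4/\omega.$$
With (5), this yields $S_1\le4\omega^2L_0\,e^{L_0}(Q)+20$.

In (7) we have $e^{L_0}\le\sqrt{e^{L_0}/L_0}$ and $2z^2\le|z|/2$. Hence $|z|\le2|\Delta\theta|+8\sqrt{e^{L_0}/L_0}$, and
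$$z^2(Q)\le\big(32\omega^2L_0+128/L_0\big)\,e^{L_0}(Q)+160.$$
The coefficient is $O(1/C)$, so it is at most $1/12$ for large $C$. ∎

We can now verify Definition 8, with
$$e_s=z_s^2+\frac1{4k}\sum_{L\in\mathcal L}e_s^L.$$
Summing (6) over an interval $Q$ gives $z(Q)-2z^2(Q)+e^L(Q)/2\le O(k)$ for each scale. Take half of this inequality for $L_0$, and add half of its average over $\mathcal L$:
$$z(Q)-2z^2(Q)+\frac14e^{L_0}(Q)+\frac1{4k}\sum_Le^L(Q)\le O(k).$$
Claim 15 says that $\frac14e^{L_0}(Q)\ge3z^2(Q)-480$. This proves (D1).

For (D2), let $\nu=\sqrt{e(v)}\le1$ and $P_s=\sum_{u<s}z_u$. Consider an interval $w$ obtained from $v$ by zero or more halvings. If $|w|=L\ge L_0$, then $L\in\mathcal L$ and $e^L(w)\le4k\nu^2$. At this scale, (5), (7) and the Cauchy–Schwarz inequality give
$$\sum_{s\in w}|z_s-\Delta\theta_s|=O(k\nu),\qquad\frac1L\sum_{s\in w}|\theta_s|\le\sqrt{e^L(w)}=O(k\nu).$$
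So the average of $|P_s-P_{s'}|$ over $s,s'\in w$ is $O(k\nu)$. The same holds if $|w|<L_0$, because then $\sum_{s\in w}|z_s|\le\sqrt{L_0}\,\nu$.

In both cases, the mean of $P$ on either half of $w$ is within $O(k\nu)$ of its mean on $w$. A single index is reached after at most $k$ halvings. Thus every $P_s$ with $s\in v$ is within $O(k^2\nu)$ of the mean of $P$ on $v$. Since also $|z_s|\le\nu$ on $v$, property (D2) follows. ∎

**Proof of Theorem 2:** The players draw the schedule of Section 4 from the public string and play $p^t=x^{s(t)}$. In a fresh step each player computes her next strategy, observes her loss vector and applies (4). In a replay step she repeats a stored strategy and makes no update.

The sequence $x^1,x^2,\dots$ does not depend on the public string, so Lemmas 9 and 12 apply. Recall that $1/\eta=O(\Lambda\sqrt n\,k^2)$. For fixed $i$, $I$ and $f\in\mathcal F$, we get
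$$\sum_tI(t)\,r_{i,f}(p^t)\le O\big(\Lambda\sqrt n\,k^{13}\ln(k/\delta_0)\big),$$
except with probability $\delta_0$. Set $\delta_0=\delta/(N|\mathcal S|)$. For constant rules, use $\mathcal F_{ext}$ and a union bound. For general rules, use $\mathcal F_{int}$, a union bound and the identity
$$r_{i,f}=\sum_{a:f(a)\ne a}r_{i,f_{a,f(a)}}.$$
Each update requires one stationary distribution and $O(kN^2)$ further operations. ∎

Exact arithmetic is not needed. By Cauchy's estimate, the derivative of $V$ has norm at most $1$ on $U_{\rho/2}$, so rounding errors at most double in each update. Precision of $O(T+\log(nN))$ bits is therefore enough.

## 6 A Sharper Bound for Coordinated Play

**Idea:** We find one distribution over profiles under which the saving from every rule has exponential moment at most about $1$. For this we need an exponential version of (1). It comes from tilting the stationary distribution by the loss vector.

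**Proof of Theorem 4:** Let $\lambda=1/\sqrt n$ and $\nu=1/(NT)$. Define
$$\psi_{i,a,b}(p)=p_{i,a}\big(\exp(\lambda(l_{i,a}(p)-l_{i,b}(p)))-1\big)\in[-1,2].$$
We first show that, for any probability vector $q$ on the triples $(i,a,b)$, we can find a profile with
$$\sum_{i,a,b}q_{i,a,b}\,\psi_{i,a,b}(p)\le\nu/2.\tag{8}$$

Let $\pi_i$ be a stationary distribution for the transition rates $q_{i,a,b}$. For $m\in[0,1]^{n\times N}$, let $p_{i,a}(m)=\pi_{i,a}\exp(-\lambda m_{i,a})/Z_i$, where $Z_i$ normalizes. Stationarity gives
$$\sum_{a,b}q_{i,a,b}\,p_{i,a}(m)\big(e^{\lambda(m_{i,a}-m_{i,b})}-1\big)=\frac1{Z_i}\sum_{a,b}\pi_{i,a}q_{i,a,b}\big(e^{-\lambda m_{i,b}}-e^{-\lambda m_{i,a}}\big)=0.$$
So $p(m)$ satisfies (8) as soon as $\|m-l(p(m))\|_\infty\le\nu/12$.

The derivative of $l_{i,a}(p(m))$ in a direction $u$ is
$$-\lambda\,\mathrm{Cov}\Big(\ell_i(a,a_{-i}),\ \sum_{j\ne i}u_{j,a_j}\Big),$$
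where the actions $a_j\sim p_j(m)$ are independent. Its absolute value is at most $\lambda\cdot\frac12\cdot\sqrt n\,\|u\|_\infty=\|u\|_\infty/2$. Thus $m\mapsto l(p(m))$ is a contraction, and $O(\log(1/\nu))$ iterations give (8).

Now run a standard external regret algorithm on the triples $(i,a,b)$, with gains $\psi$. Answer each of its distributions $q$ with a profile satisfying (8). After $O(\nu^{-2}\log(nN))$ rounds, the uniform distribution $\mathcal D$ on the answers has $\mathbb E_{\mathcal D}\psi_{i,a,b}\le\nu$ for all $i,a,b$.

By Jensen's inequality, $\exp(\lambda r_{i,f})\le1+\sum_a\psi_{i,a,f(a)}$. By convexity, for every rule $f$ and every $u\in[0,1]$,
$$\mathbb E_{\mathcal D}\exp(\lambda u\,r_{i,f})\le1-u+u(1+N\nu)\le1+1/T.$$

Consider the potential
$$\Psi_t=\sum_{(i,I,f)\in\mathcal S}\exp\Big(\lambda\sum_{t'\le t}I(t')\,r_{i,f}(p^{t'})\Big).$$
If each $p^t$ is a new draw from $\mathcal D$, then $\mathbb E\Psi_T\le e|\mathcal S|$, and Markov's inequality proves the first statement. For the second, play the profile in the support of $\mathcal D$ that minimizes $\Psi_t$. Then $\Psi_T\le e|\mathcal S|$. Both arguments give the constant $1$ in place of $2$, and the difference leaves room for rounding. ∎

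## 7 Lower Bounds

Take a game from Lemma 7 with $K$ players, and assume that $\epsilon$ is rational. Call its $2\epsilon$-approximate Nash equilibria *solutions*. We name the actions $\pm1$ and identify a mixed strategy with its mean, so a profile is a point $y\in[-1,1]^K$. We identify $b\in\{\pm1\}$ with the corresponding constant rule.

The saving of player $j$ from rule $b$ is $(b-y_j)d_j(y)$. Here $d_j$ is an affine function of at most three other coordinates, with $|d_j|\le1/2$.

### 7.1 Deterministic players

**Idea:** If a player ignores her time selection values, we wake her only when she has something to regret. If she reacts to them, we can make her strategy unpredictable. A spectator who must guess it then suffers regret of order $\sqrt T$.

**Proof of Theorem 3:** Give each original player $j$ the triples $(j,I_{j,b},b)$ for $b=\pm1$. For every $j$ and every $\vartheta\in[-1,1]\cap(\epsilon/2)\mathbb Z$, add a *spectator*. Her loss from action $\sigma\in\{\pm1\}$ is $\frac12-\frac14\sigma(a_j-\vartheta)$, where $a_j$ is the action of $j$. She has one time selection function, paired with both constant rules. The new game is polymatrix and has $n=O(K)$ players.

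We simulate the players for $T$ steps, where $T$ is a sufficiently large fixed power of $K$. At each step, first compute the profile $y$ that the original players would use if all their current time selection values were zero. If $y$ is a solution, the simulation *succeeds*, and we set all remaining values to zero.

Otherwise, choose $j,b$ with $(b-y_j)d_j(y)>2\epsilon$. Compute the strategy $y'$ that $j$ would use if $I_{j,b}(t)=1$ and her other value were zero. There are two cases. In both, values not mentioned are set to zero, so the other original players keep their strategies from $y$.

(Case 1:) If $(b-y')d_j(y)\ge\epsilon$, set $I_{j,b}(t)=1$.

(Case 2:) Otherwise $|y'-y_j|>2\epsilon$. Choose a grid point $\vartheta$ between $y_j$ and $y'$, at distance at least $\epsilon/2$ from both. Set the value of spectator $(j,\vartheta)$ to $1$. Choose $I_{j,b}(t)\in\{0,1\}$ at random, so that the strategy of $j$ has expectation $\vartheta$.

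Every outcome of the simulation is a run of the deterministic players on some fixed $\mathcal S$. So in every outcome, all regrets are at most $R=n^cT^{1/2-\gamma}$.

Let $T_1$ and $T_2$ count the steps in the two cases. Summing over the $2K$ triples of the original players gives
$$\epsilon T_1-T_2\le2KR\le\epsilon T/2.$$
If the simulation fails, then $T_1+T_2=T$, and so $T_2\ge\epsilon T/4$.

Suppose that it fails with probability at least $1/2$. Then some spectator $(j,\vartheta)$ is awake for $\Omega(T/K)$ steps in expectation. Let $\xi_t$ be the strategy of $j$ minus $\vartheta$ when this spectator is awake, and zero otherwise. The $\xi_t$ are martingale differences, and $\epsilon/2\le|\xi_t|\le2$ when she is awake. Their sum $W$ has $\mathbb EW^2=\Omega(T/K)$. Azuma's inequality gives $\mathbb EW^4=O(T^2)$. By Hölder's inequality,
$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}=\Omega(\sqrt T/K^{3/2}).$$

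If the spectator's strategies are $\sigma_t$, her regret is $\frac14(|W|-\sum_t\sigma_t\xi_t)$. She does not see the current random choice, so the last sum has expectation zero. Hence $R=\Omega(\sqrt T/K^{3/2})$, which is false when $T$ is a large enough power of $K$. The simulation therefore finds a solution with probability more than $1/2$. ∎

### 7.2 The number of players

**Idea:** We replace each player by a population of $m$ players, whose average regret can drift down by only $O(1/\sqrt m)$ per step. Over a phase somewhat shorter than $m$ steps, a row of a Hadamard matrix selects a fluctuation that outweighs this drift.

**Proof of Theorem 5:** Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and put
$$F_j(y)=\mathrm{clip}(y_j+d_j(y))-y_j.$$
This function depends on at most four coordinates, is $3$-Lipschitz in $\ell_\infty$, and satisfies $|F_j|\le1/2$. If $d_j\ge0$, the best saving of $j$ is $(1-y_j)d_j\le2\min\{1-y_j,d_j\}=2F_j$. The case $d_j\le0$ is symmetric. So $y$ is a solution whenever $\|F(y)\|_\infty\le\epsilon$.

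Let $m=K^{C'}$ for an integer constant $C'\ge\max\{3,3/\gamma\}$, and let $w=\lceil24\sqrt m/\epsilon\rceil$. The new game has $K$ populations of $m$ players, so $n=Km$. For $a\in[-1,1]^n$, let $S_j(a)$ be the sum of $a$ over population $j$, and let $Y_j(a)=\mathrm{clip}(S_j(a)/w)$. A player $i$ in population $j$ has loss
$$\ell_i(a)=\tfrac12-a_iF_j\big(Y(a^{-i})\big),$$
where $a^{-i}$ is $a$ with coordinate $i$ set to zero. Her loss vector depends on the distributions of at most four independent sums. It can be computed exactly by dynamic programming.

For a profile $p$, define $g_j(p)=\mathbb E_{a\sim p}F_j(Y(a))$ and $y(p)=Y(\mathbb E_{a\sim p}a)$. Each coordinate of $Y(a)$ is at expected distance at most $\sqrt m/w\le\epsilon/24$ from that of $y(p)$. Hence $|g_j(p)-F_j(y(p))|\le\epsilon/2$, and
$$\max_j|g_j(p)|\ge\epsilon/2\quad\text{unless $y(p)$ is a solution.}\tag{9}$$

If $|S_j(a)|\ge w$, then $Y_j(a)$ is the sign of $S_j(a)$, and $F_j(Y(a))$ is zero or has the opposite sign. So $S_j(a)F_j(Y(a))\le w$ for all $a$. Also, replacing $a^{-i}$ by $a$ changes $F_j(Y(\cdot))$ by at most $3/w$. Averaging $r_{i,b}(p)=\mathbb E[(b-a_i)F_j(Y(a^{-i}))]$ over population $j$, we obtain
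$$\frac1m\sum_{i\text{ in population }j}r_{i,b}(p)\ge b\,g_j(p)-\kappa,\qquad\kappa=\frac wm+\frac6w=\Theta(1/\sqrt m).\tag{10}$$

Let $L$ be the largest power of two with $\sqrt L\le\epsilon/(8K\kappa)$. For large $K$ we have $L=\Theta(m/K^2)$. Divide $T=hL$ steps into $h=n^c$ phases of length $L$. Consider the functions that, on each phase, equal $(1\pm u)/2$ for some row $u$ of the $L\times L$ Sylvester–Hadamard matrix. Let $\mathcal S$ pair every such function with every player and both constant rules. Then $|\mathcal S|=2n(2L)^h$, so $\log|\mathcal S|=\Theta(h\log n)$.

Suppose that none of $y(p^1),\dots,y(p^T)$ is a solution. Let $g_{j,\phi}\in\mathbb R^L$ list the values $g_j(p^t)$ in phase $\phi$. By (9), $\sum_j\|g_{j,\phi}\|_2\ge\epsilon\sqrt L/2$ in every phase. So some $j$ has
$$\sum_\phi\|g_{j,\phi}\|_2\ge\frac{\epsilon h\sqrt L}{2K}.$$

Choose $b$ with $b\sum_tg_j(p^t)\ge0$. By orthogonality, in each phase some signed row has inner product at least $\|g_{j,\phi}\|_2$ with $b\,g_{j,\phi}$. The function $I$ built from these rows satisfies $\sum_tI(t)\,b\,g_j(p^t)\ge\epsilon h\sqrt L/(4K)$. By (10),
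$$R_{\mathcal S}\ge\frac{\epsilon h\sqrt L}{4K}-hL\kappa\ge\frac{\epsilon h\sqrt L}{8K}=\Omega\Big(\frac{h\sqrt n}{K^{5/2}}\Big).$$
Since $K\le n^{\gamma/3}$, this exceeds $n^{1/2-\gamma}\log|\mathcal S|$ for large $K$. Any sequence that meets the bound of the theorem therefore contains a profile $p^t$ for which $y(p^t)$ is a solution. ∎
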